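\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Characterizing the Speedup of Locally Perturbed Federated Learning via the Spectrum of the Similarity Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the federated scheme of Buttaci and Calafiore, each client evaluates its gradient at a point shifted toward the latest models of its neighbors in a similarity graph. The known guarantee improves the contraction of \textsc{FedAvg} by a constant factor, which is the same for every graph. We ask how large the speedup can be and how it depends on the graph. Let $\kappa$ be the condition number, $-\nu$ the least eigenvalue of the random walk on the graph, and $\lambda$ the positive part of its second eigenvalue. Suppose that every client has at least $\kappa$ effective neighbors. If every local loss is strongly convex, the best tuning with one local step needs $\Theta(\sqrt\kappa+\kappa\nu)$ rounds per digit of accuracy. If only the global loss is strongly convex, it needs $\Theta(\sqrt\kappa+\kappa\nu+\kappa\lambda)$ rounds on vertex-transitive graphs and on complete graphs with comparable weights, even when the number of local steps is tuned. Both rates require partial participation: with all clients present, $\Omega(\kappa)$ rounds are necessary. Lastly, we show that the logarithmic similarity weights of the original scheme have nearly the smallest possible $\nu$, whereas their $\lambda$ can be a constant.
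\end{abstract}

\section{Introduction}

Federated learning trains one model on data that stay on many devices. A server and $C\ge2$ clients cooperate to minimize
\[
f(w)=\sum_{i=1}^C p_i f_i(w),\qquad w\in\R^D,\qquad p_i>0,\quad \sum_{i=1}^C p_i=1 .
\]
In a round of \textsc{FedAvg} \cite{fedavg}, a cohort of $M$ clients receives the global model, takes $E$ local gradient steps and returns the results for averaging.

Buttaci and Calafiore \cite{bc} modify the local step using a graph of statistical similarities. Client $i$ evaluates its gradient at $\beta w^i+(1-\beta)u^i$, where $w^i$ is its own iterate and $u^i$ is a weighted average of the latest models of its neighbors. For full participation and condition number $\kappa$, their bound contracts by the factor $1-1/((\beta+2)\kappa)$ per round. This factor does not involve the graph, so it cannot tell a good notion of similarity from a bad one.

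\paragraph{Contributions}
We study two questions.
\begin{enumerate}
\item \textit{How much can the perturbation speed up convergence on a given graph?}
\item \textit{Is the logarithmic similarity graph of \cite{bc} a good graph for this purpose?}
\end{enumerate}
The answer to the first question involves both ends of the spectrum. The least eigenvalue $-\nu$ limits the stable step size. The second eigenvalue $\lambda$ limits how much a client benefits from curvature that only other clients have. Table~\ref{tab:main} gives the resulting complexities. The upper bound (Theorem~\ref{thm:upper}) covers smooth convex losses, stochastic gradients and heterogeneous data. The lower bound (Theorem~\ref{thm:lower}) holds graph by graph, for every cohort size, step size and $\beta$.

For the second question, Theorem~\ref{thm:log} shows that logarithmic weights give $\nu=\widetilde\cO(1/C)$ under mild conditions on the clients' messages. In a large network with strongly convex local losses, the contraction factor on the original graph thus improves from $1-\Theta(1/\kappa)$ to $1-\Theta(1/\sqrt\kappa)$. When curvature is only global, two clusters of clients are enough to remove this speedup.

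\begin{table}[h]
\centering
\caption{Rounds per digit of accuracy under the best tuning, when every client has at least $\kappa$ effective neighbors (Corollary~\ref{cor:tight}). The lower bound $\kappa\lambda$ is for vertex-transitive graphs and complete graphs with comparable weights.}
\label{tab:main}
\smallskip
\begin{tabular}{lcc}
\toprule
& Full participation & Best cohort size\\
\midrule
Every $f_i$ strongly convex, $E=1$ & $\Theta(\kappa)$ & $\Theta(\sqrt\kappa+\kappa\nu)$\\
Only $f$ strongly convex, best $E$ & $\Theta(\kappa)$ & $\Theta(\sqrt\kappa+\kappa\nu+\kappa\lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related works}

To our knowledge, \cite{bc} contains the only previous analysis of this scheme, and no lower bound was known for it. For \textsc{FedAvg} itself, Patel et al.\ \cite{patel} show that local steps need not help even when the clients share a minimizer. Our hard instances follow their idea of giving the clients singular Hessians with slightly different kernels. We align these kernels with an eigenfunction of the graph.

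\paragraph{Stale information and momentum}
The observation that staleness can act as momentum is due to Mitliagkas et al.\ \cite{async}, who derive a heavy-ball recursion for the expected iterate of asynchronous SGD. A similar identity for federated SGD with cached gradients appears in \cite{selfinduced}. Such identities do not control fluctuations around the expectation, and delays can also destroy acceleration \cite{dream}. The closest accelerated method is SSNM \cite{ssnm}, which evaluates a component gradient between the current iterate and that component's own entry in a table of past points. It refreshes the table through a second, independent sample. \textsc{FedInit} \cite{fedinit} shifts a client away from its own last model. In neither method does a client's shift depend on the stored models of its neighbors, and this feedback is what produces $\nu$ and $\lambda$ here.

\paragraph{Accelerated and decentralized methods}
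The order $\sqrt\kappa$ is classical \cite{nesterov}, and there are federated methods designed for acceleration, such as \cite{tamuna,khaled}. We do not improve on that order. We determine on which graphs local perturbation attains it, and what it attains on the others. Our upper bound builds on the three-sequence form of acceleration \cite{at} and treats local steps as an inexact oracle in the sense of \cite{dgn}. In decentralized optimization the graph enters through the spectral gap, and a constant gap suffices for the rate $\sqrt\kappa$ \cite{scaman}. Here the relevant eigenvalues must be $\cO(1/\sqrt\kappa)$.

\section{The locally perturbed framework under partial participation}

\subsection{Spectral quantities of the similarity graph}

A graph is given by symmetric weights $p_{in}\ge0$ with $p_{ii}=0$ and $\sum_n p_{in}=p_i$. Its random walk matrix $P_{in}=p_{in}/p_i$ has real eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_C\ge-1$. In \cite{bc}, each client sends a unit vector $m_i$, and $p_{in}$ is proportional to
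\begin{equation}\label{eq:log}
A_{in}=-\ln \mathrm{mis}(i,n)\quad(i\ne n),\qquad A_{ii}=0,\qquad \mathrm{mis}(i,n)=(1-m_i^\top m_n)/2 .
\end{equation}

\begin{definition}
We set $\nu=-\lambda_C$, $\lambda=\max\{\lambda_2,0\}$, $\omega=\max_i (P^2)_{ii}$ and $\Delta=\max_i (P^2)_{ii}/p_i$.
\end{definition}

An unweighted $d$-regular graph has $\omega=1/d$, so we call $1/\omega$ the effective number of neighbors. On a complete graph whose weights differ by a factor of at most $\varrho$, we have $P_{in}\le2\varrho/C$ and $p_i\ge1/(\varrho C)$. Hence $\omega\le2\varrho/C$ and $\Delta\le2\varrho^2$.

\begin{lemma}\label{lem:graph}
Every graph satisfies $\max_i p_i\le\omega\le\nu$ and $\Delta\ge1$.
\end{lemma}

\subsection{Intuitive idea}

Let $q=M/C$. Since only a fraction $q$ of the stored models is refreshed in a round, their average $u$ trails the global model $z$. If we take $E=1$ and $\beta=q$, and ignore all differences between clients, a round becomes
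\[
y=qz+(1-q)u,\qquad z^+=z-\gamma\nabla f(y),\qquad u^+=(1-q)u+qz^+ .
\]
This is an accelerated method \cite{at}, and its step size $\gamma\approx1/(qL)$ is far above the usual $1/L$.

Such steps also amplify the differences that we ignored. For identical losses of curvature $L$, a deviation along the $j$-th eigenvector of $P$ is multiplied on average by $1-q-q(1-\beta)\gamma L\lambda_j$. A negative $\lambda_j$ makes it grow unless $\gamma L\lesssim1/|\lambda_j|$. A positive $\lambda_j$ damps it, but does so by letting each neighborhood settle where its own losses are small, which weakens the gradients that reach the server.

\subsection{Formulation}

The server keeps a global model $z_t$ and the last model $w_t^i$ received from each client, with $w_0^i=z_0$. Fix $\beta\in[0,1]$ and $\gamma>0$. In round $t$, each client of the cohort $\mathcal S_t$ receives $z_t$ and $u_t^i=\sum_nP_{in}w_t^n$. It starts from $w_{t,0}^i=z_t$ and runs
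\begin{equation}\label{eq:local}
w_{t,k+1}^i=w_{t,k}^i-\gamma\,\widehat\nabla f_i\big(\beta w_{t,k}^i+(1-\beta)u_t^i\big),\qquad k=0,\dots,E-1,
\end{equation}
where $\widehat\nabla f_i$ is a stochastic gradient. The server then sets
\begin{equation}\label{eq:server}
z_{t+1}=z_t+\frac1q\sum_{i\in\mathcal S_t}p_i\big(w_{t,E}^i-z_t\big),\qquad
w_{t+1}^i=\begin{cases}w_{t,E}^i& i\in\mathcal S_t,\\ w_t^i& i\notin\mathcal S_t.\end{cases}
\end{equation}
For $M=C$ this is exactly the algorithm analyzed in \cite{bc}. Their pseudocode also allows $M<C$, but it does not say which model represents an absent neighbor, and it does not renormalize the aggregate. In \eqref{eq:server} we use the last received model and the unbiased aggregate. For uniform $p_i$, the latter is the plain average of the cohort.

\section{Theoretical analysis}

\begin{assumption}[Uniform sampling]\label{as:first}
The cohorts are independent, uniformly random subsets of size $M\ge1$.
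\end{assumption}

\begin{assumption}[Bounded variance]
Given the past, stochastic gradients are unbiased and have variance at most $\sigma^2$. Their randomness is independent across clients and independent of the cohort.
\end{assumption}

\begin{assumption}[Smoothness]
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Global and local curvature]\label{as:last}
The loss $f$ is $\mu$-strongly convex with $\mu>0$, and each $f_i$ is $\mu_0$-strongly convex with $0\le\mu_0\le\mu$.
\end{assumption}

We write $\kappa=L/\mu$ and $\kappa_0=L/\mu_0\in[\kappa,\infty]$. The setting of \cite{bc} is $\mu_0=\mu$. The Euclidean norm is $|\cdot|$, the minimizer of $f$ is $w_\star$, and $\zeta^2=\sum_ip_i|\nabla f_i(w_\star)|^2$ measures heterogeneity. The constants in $\cO$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

\begin{definition}[Round complexity]\label{def:T}
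Fix the graph and $L,\mu,\mu_0$. The parameters $(M,E,\beta,\gamma)$ achieve $T>1$ if
\[
\sup_{t\ge0}\ (1-1/T)^{-2t}\,\Ex|z_t-w_\star|^2<\infty
\]
for every $z_0$ and every problem, in any dimension, that satisfies Assumptions \ref{as:first} to \ref{as:last} with $\sigma=\zeta=0$.
\end{definition}

\subsection{Convergence analysis on an arbitrary graph}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{as:first} to \ref{as:last} hold. Set $\vartheta=q_E+\omega/q+\nu$, where $q_1=q$ and $q_E=\sqrt q$ for $E>1$. Choose $\beta=q$ and $h=\gamma E\le2^{-13}/(L\vartheta)$. Then, for all $t\ge0$,
\[
\Ex|z_t-w_\star|^2\le\Big(1+\frac{2Lh}{q}\Big)\Big(1-\frac r{20}\Big)^t|z_0-w_\star|^2
+\cO\Big(\frac{h^2}{r}\Big[(\vartheta+\lambda)\zeta^2+\frac{\vartheta\sigma^2}{E}\Big]\Big),
\]
where $r=\min\{q,h\widehat\mu\}$ and $\widehat\mu=\max\{\mu_0,\ \mu/(1+Lh\lambda)\}$.
\end{theorem}

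The step size condition does not involve $\lambda$, which affects the contraction only through the effective curvature $\widehat\mu$. Unlike \cite{bc}, the theorem does not assume bounded gradients. For $E=1$ and $q\ge\sqrt\omega$, the largest permitted step achieves $T=40/r=\cO(\Psi(q))$, where
\begin{equation}\label{eq:psi}
\Psi(q)=\frac1q+\min\big\{\kappa_0(q+\nu),\ \kappa(q+\nu+\lambda)\big\}.
\end{equation}
The term in $\zeta$ can be removed with the control variates of SCAFFOLD \cite{scaffold}.

\begin{corollary}[Exact convergence on heterogeneous data]\label{cor:cv}
In the setting of Theorem~\ref{thm:upper}, let $\sigma=0$ and $h=2^{-15}/(L(\vartheta+\lambda))$. Add $\sum_np_nc_n-c_i$ to the gradients in \eqref{eq:local}, where $c_i$ is the average uncorrected gradient of client $i$ in its last active round, initially zero. Then, for any $\zeta$, the error $\Ex|z_t-w_\star|^2$ tends to zero at the linear rate $1-\Omega\big(1/(1/q+\kappa\vartheta+\kappa\lambda)\big)$.
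\end{corollary}

\subsection{Lower bounds for every tuning}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $(M,E,\beta,\gamma)$ achieve $T$ on some graph, and that
\[
\text{(a) } E=1,\qquad\text{or}\qquad\text{(b) } \mu_0=0\ \text{ and }\ \kappa\max_ip_i\le1 .
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $T=\Omega\big(\min\{\kappa,\ 1/q+\kappa(q+\nu)\}\big)$.
\item[(ii)] $T=\Omega\big(\min\{\kappa,\Psi(q)\}/\sqrt\Delta\big)$. The factor $\sqrt\Delta$ can be omitted if the weighted graph is vertex-transitive.
\item[(iii)] If $E=1$, then $\gamma L<9/(q+\nu)$.
\end{enumerate}
\end{theorem}

Some restriction on $E$ is necessary when $\mu_0>0$, since clients with a common minimizer can then find it without communicating. The two theorems together give Table~\ref{tab:main}.

\begin{corollary}[Optimal tuning]\label{cor:tight}
Let $\kappa\omega\le1$. Take $M=\lceil C/\sqrt\kappa\rceil$, $E=1$, $\beta=q$ and $\gamma=2^{-13}/(L\vartheta)$.
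\begin{enumerate}
\item[(i)] If $\mu_0=\mu$, these parameters achieve $\cO(\sqrt\kappa+\kappa\nu)$. Every tuning with $E=1$ has $T=\Omega(\sqrt\kappa+\kappa\nu)$.
\item[(ii)] If $\mu_0=0$, they achieve $\cO(\sqrt\kappa+\kappa\nu+\kappa\lambda)$. Every tuning, with any $E$, has $T=\Omega\big((\sqrt\kappa+\kappa\nu+\kappa\lambda)/\sqrt\Delta\big)$, and $\sqrt\Delta$ can be omitted on vertex-transitive graphs.
\end{enumerate}
In both cases, the best such tuning with $M=C$ has $T=\Theta(\kappa)$.
\end{corollary}

\subsection{Analysis of the logarithmic graph}

\begin{theorem}[Least eigenvalue of the logarithmic graph]\label{thm:log}
In \eqref{eq:log}, suppose that $0<\delta\le\mathrm{mis}(i,n)\le1/2$ for all $i\ne n$. Then
\[
\omega\le\nu\le\frac{1+\ln(2C/\delta)}{(C-1)\ln2}.
\]
If the right-hand side is at most $1/\kappa$ and $\mu_0=\mu$, the parameters of Corollary~\ref{cor:tight} achieve $T=\cO(\sqrt\kappa)$.
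\end{theorem}

The hypothesis says that the messages are distinct and have nonnegative inner products. Since $P$ has zero trace, every graph has $\nu\ge1/(C-1)$. The bound is therefore optimal up to the logarithm.

\section{Discussion}

\paragraph{The least eigenvalue sets the step size}
Let $E=1$ and $q\ge\sqrt\omega$. By Theorems \ref{thm:upper} and \ref{thm:lower}(iii), the largest step size that guarantees linear convergence for some $\beta$ is $\Theta(1/(L(q+\nu)))$. Hoffman's bound \cite{hoffman}, in its weighted form, states that the chromatic number of a graph is at least $1+1/\nu$. In the settings of Theorem~\ref{thm:lower}, the speedup $\kappa/T$ is thus at most a constant times the chromatic number. For example, no weighting of a bipartite or planar graph gives more than a constant speedup.

\paragraph{The benefit and the cost of similarity}
Weights that come from a positive definite kernel keep $\nu$ small, which permits long steps. Weights that detect clusters make $\lambda$ large. The latter costs nothing in the contraction when each client has curvature in every direction. When only the global loss does, the constant-weight complete graph, with $\lambda=0$ and $\nu=1/(C-1)$, already attains $\sqrt\kappa$, and strongly clustered weights fall behind it.

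\section{Examples}

We report no experiments, and instead evaluate Corollary~\ref{cor:tight} on three vertex-transitive graphs. Split the clients into two equal groups, with one weight inside the groups and another across them, and let $C\to\infty$ for fixed $\kappa$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Inside : across & $\nu$ & $\lambda$ & Best $T$ for $\mu_0=\mu$, $E=1$ & Best $T$ for $\mu_0=0$\\
\midrule
$1:1$ & $0$ & $0$ & $\Theta(\sqrt\kappa)$ & $\Theta(\sqrt\kappa)$\\
$2:1$ & $0$ & $1/3$ & $\Theta(\sqrt\kappa)$ & $\Theta(\kappa)$\\
$1:2$ & $1/3$ & $0$ & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
The second row is the graph \eqref{eq:log} with misalignment $1/4$ inside the groups and $1/2$ across them. The last two rows have the same limiting mixing rate $\max\{\nu,\lambda\}$, so no analysis in terms of that rate alone can be sharp.

\section{Limitations}

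The term $\omega/q$ in Theorem~\ref{thm:upper} has no matching lower bound, so we do not determine the optimal tuning when $\kappa\omega>1$. The lower bound $\kappa\lambda$ loses a factor $\sqrt\Delta$ on general graphs. For $E>1$ and $\kappa\omega\le1$, our upper bound gives $\kappa^{2/3}$ in place of $\sqrt\kappa$. The lower bounds concern the asymptotic worst-case rate of \eqref{eq:local}--\eqref{eq:server} with constant parameters and no control variates, and they say nothing about generalization. When $\sigma$ or $\zeta$ is positive, long steps also enlarge the residual term of Theorem~\ref{thm:upper}. We have not optimized constants.

\section{Conclusions and future research}

Local perturbation can turn partial participation into acceleration, and the spectrum of the similarity graph determines by how much. The least eigenvalue always matters, while the second eigenvalue matters when curvature has to be shared among clients. Sparse graphs, and the best rate with control variates on clustered graphs, remain open.

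\appendix

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:cv}}

\subsection{Preliminary results}

A stack $x=(x_i)_{i\le C}$ has one vector per client. We define $\ip{x}{x'}=\sum_ip_ix_i^\top x_i'$, with norm $\|\cdot\|$, and write $\bar x=\sum_ip_ix_i$ and $x_\perp=x-\bar x$. A single vector is identified with the constant stack. The operator $P$ is self-adjoint for this inner product, fixes constants and preserves means. On stacks of mean zero, its spectrum lies in $[-\nu,\lambda]$. For a random vector or stack $X$, we write $\Var X$ for the expected squared norm of $X-\Ex X$.

\begin{proof}[Proof of Lemma \ref{lem:graph}]
If $x$ is supported on client $i$, then
\begin{equation}\label{eq:single}
\|Px\|^2=\ip{x}{P^2x}=p_i(P^2)_{ii}|x_i|^2 .
\end{equation}
Since $\|Px\|^2\ge|\bar x|^2=p_i^2|x_i|^2$, we get $(P^2)_{ii}\ge p_i$. The operator $(I-P)(P+\nu I)$ is positive semidefinite, so its diagonal entries $\nu-(P^2)_{ii}$ are nonnegative.
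\end{proof}

Let $\xi_i\in\{0,1\}$ indicate whether client $i$ is in the current cohort.

\begin{lemma}[Sampling variance]\label{lem:samp}
Let $X_1,\dots,X_C$ be independent random elements of a Euclidean space, independent of $\xi$. Then $\Var\sum_i\xi_iX_i\le q\sum_i\Ex|X_i|^2$.
\end{lemma}

\begin{proof}
The covariance matrix of $\xi$ is $q\frac{C-M}{C-1}(I-\mathbf 1\mathbf 1^\top/C)\preceq qI$. Hence $\sum_i\xi_i\Ex X_i$ has variance at most $q\sum_i|\Ex X_i|^2$. The remainder $\sum_i\xi_i(X_i-\Ex X_i)$ is uncorrelated with it and has variance $q\sum_i\Var X_i$.
\end{proof}

Translate so that $w_\star=0$. The stack $g^\star_i=\nabla f_i(0)$ has mean zero and norm $\zeta$. Define
\[
F(x)=\sum_ip_i\big[f_i(x_i)-f_i(0)-\nabla f_i(0)^\top x_i\big].
\]
This function is convex and $L$-smooth for $\|\cdot\|$, with $F(0)=0$ and $\nabla F(0)=0$. It satisfies $F(x)\ge\frac{\mu_0}2\|x\|^2$ and $F(\bar x)\ge\frac\mu2|\bar x|^2$.

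We fix a round, condition on its past, drop the index $t$ and mark the next state by $+$. Imagine that all clients run \eqref{eq:local} and that only the results of the cohort are used. Let $y^{(k)}$ be the stack of query points at step $k$, so that $y^{(0)}=y=qz+(1-q)u$. The direction used at step $k$ is $\nabla F(y^{(k)})+g^\star$ plus noise. Let $G$ be the average of these $E$ directions, so client $i$ ends at $z-hG_i$. Set
\[
g=\frac1E\sum_{k<E}\Ex\nabla F(y^{(k)}),\qquad
\cN=\frac1E\sum_{k<E}\Ex\|\nabla F(y^{(k)})\|^2,\qquad
\cG=3\Big(\cN+\zeta^2+\frac{\sigma^2}E\Big),
\]
and $g'=\Ex G=g+g^\star$.

\begin{lemma}[Affine model of the local steps]\label{lem:model}
The quantities $\|g\|^2$, $\|g'\|^2$ and $\Ex\|G\|^2$ are at most $\cG$. There is a deterministic affine function $\ell$ with gradient $g$ such that $\ell(0)\le-\cN/(2L)$ and, for every stack $x$,
\[
\ell(x)\le F(x)\le\ell(x)+L\|x-y\|^2+\mathbf 1_{E>1}Lq^2h^2\cG .
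\]
\end{lemma}

\begin{proof}
Let $S_k$ be the sum of the first $k$ directions divided by $E$. Its gradient part has second moment at most $\cN$ by Cauchy--Schwarz. Its $g^\star$ part has norm at most $\zeta$. Its noise part is a martingale with second moment at most $\sigma^2/E$. Thus $\Ex\|S_k\|^2\le\cG$ for $k\le E$. Since $G=S_E$, the first claim follows with Jensen's inequality.

Take $\ell(x)=\frac1E\sum_k\Ex[F(y^{(k)})+\ip{\nabla F(y^{(k)})}{x-y^{(k)}}]$ and average the inequalities \cite[Theorem 2.1.5]{nesterov}
\[
\frac1{2L}\|\nabla F(x)-\nabla F(y^{(k)})\|^2\le F(x)-F(y^{(k)})-\ip{\nabla F(y^{(k)})}{x-y^{(k)}}\le\frac L2\|x-y^{(k)}\|^2 .
\]
The left one gives $\ell\le F$ and the bound on $\ell(0)$. The right one gives the upper bound, because $y^{(k)}=y-qhS_k$ and $S_0=0$.
\end{proof}

\subsection{Main results}

Put $\chi=\omega/q$ and $\varepsilon=128\vartheta$, so that $Lh\varepsilon\le1/64$. On stacks of mean zero, define $B=P+\varepsilon I$ and $\|x\|_B^2=\ip x{Bx}$, and similarly $\|x\|_{B^{-1}}$. We have $\frac\varepsilon2I\preceq B\preceq(\lambda+\varepsilon)I$. Each eigenvalue of $P$ satisfies $\lambda_j^2\le|\lambda_j|\le\lambda_j+\varepsilon$, so
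\begin{equation}\label{eq:B}
\|Px\|\le\|x\|_B\qquad\text{and}\qquad\|Px\|_{B^{-1}}\le\|x\|_B .
\end{equation}
We measure disagreement in the norm $\|\cdot\|_{B^{-1}}$, which keeps $\lambda$ out of the step size condition. Let $e_i=z-w^i$ and define
\[
b^2=\frac1h\|u_\perp\|_{B^{-1}}^2,\qquad
U=F(u)+\frac{b^2}2+\frac q{4h}\|e\|^2,\qquad
V=U+\frac q{4h}|z|^2 .
\]

\begin{lemma}[Single round progress]\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:upper},
\[
\Ex V^+\le\Big(1-\frac r{20}\Big)V-\frac q{8L}\cN+9qh\Big[(\lambda+\varepsilon)\zeta^2+\frac{\varepsilon\sigma^2}E\Big].
\]
\end{lemma}

\begin{proof}
Write $a^2=h\|g'_\perp\|_B^2$ and $d^2=h\|g^\star\|_B^2\le h(\lambda+\varepsilon)\zeta^2$. Let $\widehat G=q^{-1}\sum_ip_i\xi_iG_i$. With products by $\xi$ taken client by client, the update \eqref{eq:server} reads
\[
z^+=z-h\widehat G,\qquad e^+=(1-\xi)e+h\xi G-h\widehat G,\qquad u^+=u+P\big(\xi(e-hG)\big).
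\]
We have $\Ex\widehat G=\bar g$, and $\Ex u^+=y-qhPg'$ because $Pe=z-u$. Lemmas \ref{lem:graph} and \ref{lem:samp}, together with \eqref{eq:single}, give
\begin{equation}\label{eq:var}
\Var\widehat G\le\chi\cG,\qquad \Var u^+\le2q^2\chi\big(\|e\|^2+h^2\cG\big).
\end{equation}

\emph{Step 1: the four terms of $V$.} First,
\begin{equation}\label{eq:z}
\Ex|z^+|^2\le|z|^2-2h\bar g^\top z+h^2|\bar g|^2+h^2\chi\cG .
\end{equation}
Next, let $\widehat e=\sum_ip_i(1-\xi_i)e_i$. The stack $(1-\xi)e+h\xi G$ has mean $\widehat e+qh\widehat G$, so
\[
\|e^+\|^2\le\|(1-\xi)e\|^2+h^2\|\xi G\|^2-2h\widehat e^\top\widehat G+h^2|\widehat G|^2 .
\]
Here $\Ex\widehat e=(1-q)\bar e=z-\bar y$ and $\Var\widehat e\le q\omega\|e\|^2$. The covariance of $\widehat e$ and $\widehat G$ therefore contributes at most $2h\omega\|e\|\sqrt\cG\le\frac q2\|e\|^2+2h^2\chi\cG$, where we used $\omega\le1$. Hence
\begin{equation}\label{eq:e}
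\Ex\|e^+\|^2\le\Big(1-\frac q2\Big)\|e\|^2-2h\bar g^\top(z-\bar y)+h^2|\bar g|^2+h^2(q+3\chi)\cG .
\end{equation}
Since $\Ex u^+_\perp=(1-q)u_\perp-qhPg'_\perp$, convexity and \eqref{eq:B} give
\begin{equation}\label{eq:b}
\Ex(b^+)^2\le(1-q)b^2+qa^2+\frac2{h\varepsilon}\Var u^+ .
\end{equation}
Finally, $h\|Pg'\|^2\le h|\bar g|^2+a^2$ by \eqref{eq:B}, and
\[
h\ip g{Pg'}=h|\bar g|^2+h\ip{g'_\perp-g^\star}{Bg'_\perp}-h\varepsilon\ip{g_\perp}{g'_\perp}\ge h|\bar g|^2+a^2-ad-h\varepsilon\cG .
\]
We have $Lqh\le1/8$, and $Lqh\le q/\vartheta\le\vartheta$ when $E>1$. Lemma~\ref{lem:model} at $x=u^+$ thus yields
\begin{equation}\label{eq:F}
\Ex F(u^+)\le\ell(y)-\frac{7q}8\big(h|\bar g|^2+a^2\big)+qad+qh(\varepsilon+\vartheta)\cG+L\Var u^+ .
\end{equation}

\emph{Step 2: summation.} Add \eqref{eq:z}--\eqref{eq:F} with the weights in $V$. Since $\ell$ is affine and $\bar y-u=q\bar e-u_\perp$, the linear terms satisfy
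\begin{align*}
\ell(y)-\frac q2\bar g^\top z-\frac q2\bar g^\top(z-\bar y)
&=(1-q)\ell(u)+\frac q2\ell(0)+\frac q2\ell(\bar y)\\
&=\Big(1-\frac q2\Big)\ell(u)+\frac q2\ell(0)-\frac q2\ip{g_\perp}{u_\perp}+\frac{q^2}2\bar g^\top\bar e\\
&\le\Big(1-\frac q2\Big)F(u)-\frac{q\cN}{4L}+\frac q2(a+d)b+\frac{q^2}{32h}\|e\|^2+2q^2h\cG .
\end{align*}
The total coefficient of $\Var u^+$ is $L+1/(h\varepsilon)\le2/(h\varepsilon)$. By \eqref{eq:var} and $\chi\le\varepsilon/128$, this term is at most $\frac{q^2}{32h}\|e\|^2+\frac{q^2h}{32}\cG$. We now collect the remaining contributions to $\Ex V^+-V$.
\begin{itemize}
\item The coefficient of $|\bar g|^2$ is $qh(-\frac78+\frac12)<0$.
\item The coefficient of $\|e\|^2$ is $\frac{q^2}h(-\frac18+\frac1{32}+\frac1{32})=-\frac{q^2}{16h}$.
\item The coefficient of $\cG$ is $qh(\varepsilon+\vartheta+\chi+\frac q4+2q+\frac q{32})\le2qh\varepsilon$.
\item The terms in $a,b,d$ add up to
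\[
q\Big(-\frac38a^2-\frac12b^2+ad+\frac12ab+\frac12db\Big)\le-\frac q8b^2+\frac52qd^2,
\]
by $ad\le\frac18a^2+2d^2$, $\frac12ab\le\frac14a^2+\frac14b^2$ and $\frac12db\le\frac18b^2+\frac12d^2$.
\end{itemize}
We substitute the definition of $\cG$ and use $6h\varepsilon\le1/(8L)$ to obtain
\begin{equation}\label{eq:diss}
\Ex V^+\le V-\frac q4U-\frac q{8L}\cN+9qh\Big[(\lambda+\varepsilon)\zeta^2+\frac{\varepsilon\sigma^2}E\Big].
\end{equation}

\emph{Step 3: curvature.} We have $\mu_0|\bar u|^2\le2F(u)\le2U$. Smoothness and $\|\nabla F(u)\|^2\le2LF(u)$ also give
\[
\frac\mu2|\bar u|^2\le F(\bar u)\le2F(u)+L\|u_\perp\|^2\le2F(u)+Lh(\lambda+\varepsilon)b^2\le2(1+Lh\lambda)U .
\]
Thus $\widehat\mu|\bar u|^2\le4U$. Since $\frac qh|\bar e|^2\le4U$ and $z=\bar u+\bar e$, we get $\frac rh|z|^2\le16U$. Therefore $rV\le5qU$, and \eqref{eq:diss} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
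Initially $e=0$ and $u=z_0$, so $V_0\le(\frac L2+\frac q{4h})|z_0|^2$. Iterate Lemma~\ref{lem:round} under total expectation and use $|z_t|^2\le4hV_t/q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cv}]
The correction replaces $g^\star$ in the local directions by $(g^\star-c)_\perp$. This stack has mean zero and is fixed during the round. Lemmas \ref{lem:model} and \ref{lem:round} use nothing else about it, so they hold with $\zeta^2$ replaced by $Z=\|c-g^\star\|^2$. Jensen's inequality gives $\Ex Z^+\le(1-q)Z+q\cN$. Since $9h(\lambda+\varepsilon)\le9/(256L)\le1/(16L)$,
\[
\Ex\Big[V^++\frac{Z^+}{8L}\Big]\le\Big(1-\frac r{20}\Big)V+\Big(1-\frac q2\Big)\frac Z{8L}.
\]
The claim follows from $\min\{q,h\mu/2\}\le r\le q$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:tight}}

\subsection{Preliminary results}

Rescale so that $L=1$, and write $\rho=1/T$. We use exact gradients of $f_i(w)=\frac12w^\top H_iw$. In case (b), we only use matrices $H_i$ that are orthogonal projections. In either case a participating client returns
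\[
w^i_{t,E}=z_t-sH_iy_{t,i},\qquad y_t=\beta z_t+(1-\beta)Pw_t,\qquad s=\gamma\sum_{k<E}(1-\beta\gamma)^k,
\]
because its query points are $(I-\beta\gamma H_i)^ky_{t,i}$. The number $s$ is the same for all these problems.

\begin{lemma}[Necessary conditions for stability]\label{lem:stab}
We have $0<s<4/\max\{\beta,q\}$. If $\beta<1$ and $M<C$, we also have $\rho\le q\big(1-s(1-\beta)\nu\big)$.
\end{lemma}

\begin{proof}
Take $D=1$, $H_i=1$ and $z_0=1$. Then $(\Ex z_t,\Ex\bar w_t)^\top=R^t(1,1)^\top$, where
\[
R=\begin{pmatrix}1-s\beta&-s(1-\beta)\\ q(1-s\beta)&1-q-qs(1-\beta)\end{pmatrix}.
\]
If $s(1-\beta)=0$, or if $(1,1)^\top$ is an eigenvector, then $\Ex z_t=(1-s)^t$ and so $0<s<2$. Otherwise, the first row shows that $\Ex z_t\to0$ forces $\Ex\bar w_t\to0$. As $(1,1)^\top$ is then cyclic, $R^t\to0$. Hence $\det(I-R)=qs>0$ and $\operatorname{tr}R=2-q-s(\beta+q-q\beta)>-2$. This proves the first claim.

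For the second claim, let $\varphi$ be a unit eigenvector of $P$ for $-\nu$, and let $X_t=\ip\varphi{w_t}$. Since $\bar\varphi=0$, we have $\ip\varphi{y_t}=-(1-\beta)\nu X_t$. The conditional expectation of $X_{t+1}$ is therefore $\theta X_t$, with $\theta=1-q+qs(1-\beta)\nu$. Thus $\Ex X_t^2\ge\theta^{2(t-1)}\Ex X_1^2$.

For $M<C$, the matrix $\Ex\xi\xi^\top=\frac{M(C-M)}{C(C-1)}I+\frac{M(M-1)}{C(C-1)}\mathbf1\mathbf1^\top$ is positive definite. This has two consequences. First, $X_1=-s\sum_i\xi_ip_i\varphi_i$ has a positive second moment. Second, as $z_{t+1}-z_t=-\frac sq\sum_i\xi_ip_iy_{t,i}$, there is $c>0$ independent of $t$ with
\[
\Ex|z_{t+1}-z_t|^2\ge c\,\Ex\|y_t\|^2\ge c(1-\beta)^2\nu^2\,\Ex X_t^2 .
\]
Definition~\ref{def:T} now forces $\theta\le1-\rho$.
\end{proof}

Define $\tau(x)=(1-\beta)q/(q-x)$, with $\tau\equiv0$ if $\beta=1$. If $\beta<1$, then $\rho\le q$, by Lemma~\ref{lem:stab} for $M<C$ and trivially for $M=C$. Hence
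\begin{equation}\label{eq:tau}
1-\beta\le\tau(x)\le2(1-\beta)\qquad\text{for }0\le x\le\rho/2 .
\end{equation}
Let $H=\operatorname{diag}(H_i)$ act on stacks, with range $\mathcal R$ and pseudoinverse $H^\dagger$. On $\mathcal R$, define the quadratic form
\[
J_x(d)=\frac1s\ip d{H^\dagger d}+\tau(x)\ip d{Pd}.
\]

\begin{lemma}[Variational bound on the rate]\label{lem:slow}
Suppose that the problem satisfies Assumptions \ref{as:first} to \ref{as:last} and that $J_x$ is positive definite for all $x\in[0,\rho/2]$. Then every unit vector $\eta\in\R^D$ satisfies
\[
\rho\le4\max_{d\in\mathcal R}\big\{2\ip\eta d-J_{\rho/2}(d)\big\}.
\]
\end{lemma}

\begin{proof}
When $J_x$ is positive definite, the maximizer of $2\ip\eta d-J_x(d)$ is linear in $\eta\in\R^D$. Write its mean as $K(x)\eta$, so that the maximum equals $\eta^\top K(x)\eta$. The matrix $K(x)$ is symmetric and rational in $x$. It is positive definite because $\sum_ip_iH_i\succ0$.

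The expected state follows a linear recursion. Hence the transforms $\tilde z=\sum_t(1-x)^{-t-1}\Ex z_t$ and $\tilde w,\tilde y$, defined likewise, are rational in $x$. With $\tilde d=sH\tilde y$, the recursion and the initialization give
\[
-x\tilde z=z_0-\sum_ip_i\tilde d_i,\qquad (q-x)\tilde w=z_0+q(\tilde z-\tilde d).
\]
It follows that $\tilde y=\eta'-\tau P\tilde d$, where $\eta'=(\beta+\tau)\tilde z+\tau z_0/q$. The equation $\tilde d=sH(\eta'-\tau P\tilde d)$ is the optimality condition of the above maximization at $\eta'$. For large negative $x$, the series converge and $J_x$ is positive definite, so $\tilde d$ has mean $K\eta'$. Thus
\begin{equation}\label{eq:res}
\big[(\beta+\tau)K-xI\big]\tilde z=\big(I-\tau K/q\big)z_0 .
\end{equation}
This is an identity of rational functions. On $[0,\rho/2]$, the function $K$ has no pole by hypothesis and $\tilde z$ has none by Definition~\ref{def:T}. So \eqref{eq:res} holds there for every $z_0$.

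Let $\alpha(x)$ be the least eigenvalue of $K(x)$. The continuous function $(\beta+\tau)\alpha-x$ is positive at $0$. Suppose that it vanishes at some $x\in(0,\rho/2]$, and let $z_0$ be a corresponding unit eigenvector. Multiplying \eqref{eq:res} by $z_0^\top$ gives $\tau\alpha=q$. This is impossible: either $\beta=1$ and $\tau=0$, or $\tau\alpha\le x<q$. Therefore $\rho/2<(\beta+\tau)\alpha\le2\eta^\top K\eta$ at $x=\rho/2$.
\end{proof}

\begin{lemma}[Tilted kernels]\label{lem:tilt}
Let $\cB$ be a set of clients, and let $v$ be a stack supported on $\cB$ with $|v_i|\le1$, $\bar v=0$ and $\|v\|^2=2/\kappa$. Let $\eta$ be a unit vector orthogonal to every $v_i$, and let $\Pi_i$ be the orthogonal projection whose kernel is spanned by $\eta+v_i$. Then $\sum_{i\in\cB}p_i\Pi_i\succeq I/\kappa$.
\end{lemma}

\begin{proof}
Write $w=w_0\eta+w'$ with $w'\perp\eta$. The linear map $w\mapsto w'-w_0v_i$ vanishes on $\eta+v_i$ and has norm at most $\sqrt2$. So $2|\Pi_iw|^2\ge|w'-w_0v_i|^2$. The weighted sum of the right-hand sides over $\cB$ is $p(\cB)|w'|^2+w_0^2\|v\|^2$, where $p(\cB)=\sum_{i\in\cB}p_i\ge\|v\|^2=2/\kappa$.
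\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\beta=1$ or $M=C$, Lemma~\ref{lem:stab} gives $s<4$. Otherwise it gives $sq<4$ and $s\nu\le s\beta+s(1-\beta)\nu<5$. In all cases
\begin{equation}\label{eq:s}
s(q+\nu)<9,
\end{equation}
which proves (iii).

\emph{Part (i).} Let $k=\lceil4s\rceil$. We claim that $\rho\le4k/\kappa$. This is trivial if $\kappa<2k$, so assume $\kappa\ge2k$.

In case (a), take $D=1$ and $H_i=1/\kappa$. By \eqref{eq:tau}, $J_x(d)\ge(\kappa/s-2)\|d\|^2\ge\frac\kappa{2s}\|d\|^2$. Lemma~\ref{lem:slow} gives $\rho\le8s/\kappa$.

In case (b), we place all curvature on a set with light internal edges, using the partition argument of \cite{lovasz}. Split the clients into $k$ classes so as to minimize the total weight inside classes. Moving a single client cannot lower this weight, so each client $i$ has weight at most $p_i/k$ to its own class. Let $\cB$ be a class with $p(\cB)\ge1/k$. Every stack $d$ supported on $\cB$ satisfies $|\ip d{Pd}|\le\|d\|^2/k$.

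Since $p_i\le1/\kappa\le p(\cB)/2$, the numbers $(p_i)_{i\in\cB}$ are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are planar vectors $v_i$, $i\in\cB$, with $\sum_{i\in\cB}p_iv_i=0$ and $|v_i|^2=2/(\kappa p(\cB))\le1$. Embed the plane in $\R^3$, with unit normal $\eta$. Take $H_i=\Pi_i$ on $\cB$, and $H_i=0$, $v_i=0$ elsewhere. The problem is admissible by Lemma~\ref{lem:tilt}. For $d\in\mathcal R$,
\[
\ip\eta d=-\ip vd,\qquad J_x(d)\ge\Big(\frac1s-\frac2k\Big)\|d\|^2\ge\frac{\|d\|^2}{2s}.
\]
Lemma~\ref{lem:slow} gives $\rho\le8s\|v\|^2=16s/\kappa$, which proves the claim.

By \eqref{eq:s} and $q+\nu\le2$, we have $k\le38/(q+\nu)$, so $T=\Omega(\kappa(q+\nu))$. If $\beta=1$ or $M=C$, then $k\le16$ and $T=\Omega(\kappa)$, which proves both (i) and (ii). From now on let $\beta<1$ and $M<C$. Lemma~\ref{lem:stab} gives $T\ge1/q$, and so
\begin{equation}\label{eq:parti}
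T=\Omega\big(1/q+\kappa(q+\nu)\big).
\end{equation}

\emph{Part (ii).} We may assume $\lambda>0$ and $\kappa\ge2$, so $\mu_0\le1/2$. Suppose first that there is a stack $v$, in some dimension, with
\begin{equation}\label{eq:v}
Pv=\lambda v,\qquad\bar v=0,\qquad\|v\|^2=2/\kappa,\qquad|v_i|\le1 .
\end{equation}
Add one coordinate $\eta$ and take $H_i=\mu_0I+(1-\mu_0)\Pi_i$ for all clients. This problem is admissible by Lemma~\ref{lem:tilt}, and $H_i$ is a projection in case (b). For $d\in\mathcal R$, put $\psi_i=(\eta+v_i)^\top d_i$, so that $\ip\eta d=\bar\psi-\ip vd$. If $\mu_0>0$, then
\[
\ip d{H^\dagger d}=\|d\|^2+\Big(\frac1{\mu_0}-1\Big)\sum_i\frac{p_i\psi_i^2}{1+|v_i|^2}\ge\|d\|^2+\frac{\bar\psi^2}{4\mu_0}.
\]
If $\mu_0=0$, then $\psi=0$ and $\ip d{H^\dagger d}=\|d\|^2$. For $x\in[0,\rho/2]$, Lemma~\ref{lem:stab} gives $s\tau(x)\nu\le(q-\rho)/(q-x)<1$. So $I/s+\tau P$ is positive definite, and hence so is $J_x$. Maximizing separately over $\bar\psi$ and $d$ yields
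\[
2\ip\eta d-J_x(d)\le4s\mu_0+\ip v{(I/s+\tau P)^{-1}v}=4s\mu_0+\frac{2/\kappa}{1/s+\tau\lambda}.
\]
By Lemma~\ref{lem:stab} and \eqref{eq:tau}, $1/s+\tau\lambda\ge\beta/4+(1-\beta)\lambda\ge\lambda/4$. Lemma~\ref{lem:slow} and \eqref{eq:s} now give
\[
\rho\le\frac{144}{\kappa_0(q+\nu)}+\frac{32}{\kappa\lambda}.
\]
Together with \eqref{eq:parti}, this proves $T=\Omega(\Psi(q))$.

It remains to consider \eqref{eq:v}. On a vertex-transitive graph, let the coordinates of $v$ be an orthonormal basis of the mean-zero eigenspace of $\lambda$. This space is invariant under automorphisms, so $|v_i|$ does not depend on $i$. After rescaling, $|v_i|^2=2/\kappa\le1$.

On a general graph, take a scalar mean-zero eigenvector with $\|v\|^2=2/\kappa$. By Cauchy--Schwarz and $P_{in}/p_n=P_{ni}/p_i$,
\[
\lambda^2v_i^2=(Pv)_i^2\le\|v\|^2\sum_n\frac{P_{in}^2}{p_n}=\|v\|^2\,\frac{(P^2)_{ii}}{p_i}\le\frac{2\Delta}\kappa .
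\]
So \eqref{eq:v} holds if $\kappa\lambda^2\ge2\Delta$. Otherwise $\kappa\lambda<\sqrt{2\Delta\kappa}\le\sqrt\Delta\,(1/q+\kappa q)$, and (ii) follows from \eqref{eq:parti}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Lemma~\ref{lem:graph} gives $1/C\le\max_ip_i\le\omega\le1/\kappa$. The chosen cohort therefore satisfies $\sqrt\omega\le\kappa^{-1/2}\le q\le2\kappa^{-1/2}$, and \eqref{eq:psi} gives both upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower}(i) in case (a) and Theorem~\ref{thm:lower}(ii) in case (b). Here we use $1/q+\kappa q\ge2\sqrt\kappa$ for all $q$, and $\sqrt\kappa+\kappa\nu+\kappa\lambda\le3\kappa$. For $M=C$, we have $\Psi(1)\le4\kappa$, while Theorem~\ref{thm:lower}(i) gives $T=\Omega(\kappa)$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}

\begin{proof}
The logarithmic kernel is infinite on the diagonal, so we compare $A$ with a smoothed version. Let $x_{in}=m_i^\top m_n$ and $\theta=1-\delta/C$. For all $i,n$, define
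\[
\widetilde A_{in}=-\ln\frac{1-\theta x_{in}}2=\ln2+\sum_{j\ge1}\frac{\theta^jx_{in}^j}j .
\]
As in \cite{schoenberg}, $\widetilde A$ is positive semidefinite, because entrywise powers of a Gram matrix are. Its diagonal entries equal $\ln(2C/\delta)$. For $i\ne n$ we have $1-x_{in}\ge2\delta$ and $0\le x_{in}\le1$, so
\[
0\le A_{in}-\widetilde A_{in}=\ln\Big(1+\frac{(1-\theta)x_{in}}{1-x_{in}}\Big)\le\frac1{2C}.
\]
The off-diagonal part of $A-\widetilde A$ thus has norm at most $1$, and $A\succeq-(1+\ln(2C/\delta))I$. Every row sum of $A$ is at least $(C-1)\ln2$. Therefore
\[
-\nu=\min_{\varphi\ne0}\frac{\varphi^\top A\varphi}{\sum_i\varphi_i^2\sum_nA_{in}}\ge-\frac{1+\ln(2C/\delta)}{(C-1)\ln2}.
\]
Lemma~\ref{lem:graph} gives $\omega\le\nu$. If $\nu\le1/\kappa$, then $\kappa\omega\le1$, and Corollary~\ref{cor:tight}(i) gives $T=\cO(\sqrt\kappa)$.
\end{proof}

\end{document}
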